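\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,times}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\eps}{\varepsilon}
\newcommand{\N}{\mathbb{N}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\tm}{\mathrm{time}}

\begin{document}
\title{Sample Bounds for Learning Arbitrary Computable Classifiers with an Oracle}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
One algorithm can learn every computable classifier from random examples, provided that it chooses when to stop sampling. Soloveichik showed that the number of samples then has no bound in terms of the target and the accuracy parameters alone, although such a bound exists if the learner may consult the halting oracle. We determine exactly which oracles permit a bound. A bound exists if and only if the oracle is high or has PA degree, and a bound can be computed from a program for the target if and only if the oracle has PA degree. For the oracles that are neither high nor PA, a class of measure one, we prove an impossibility theorem that is stronger than the original even when no oracle is present. Every learner has a single computable target on which any bound is exceeded with probability arbitrarily close to the optimal value $1-\delta$, even if randomization and membership queries are allowed. On that target, any prescribed growth rate in $1/\eps$ is exceeded under one fixed distribution, and in fact under a generic one.
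\end{abstract}

\section{Introduction}

Imagine that we are paying an expert to label documents, and that all we know about the expert's rule is that some program implements it. We would like to buy labels until we can reproduce the rule with error below $\eps$ and confidence $1-\delta$. A complicated rule should cost more than a simple one, so we cannot fix the budget in advance. We might still hope that the cost depends only on the rule and on $\delta,\eps$, whichever documents happen to be common.

Statistics supports this hope, since there are only countably many programs. Soloveichik~\cite{Sol} showed that computability defeats it. For every computable learner there is a computable target on which, by changing the distribution, we can force arbitrarily many samples. He also showed that the difficulty disappears if the learner can solve the halting problem.

These two results leave a wide gap. Does a learner really have to solve the halting problem to keep its sample size under control? Would a random oracle be enough? The earlier proof does not tell us, because its hard target works by simulating the learner. If the learner has an oracle then this target needs the oracle too, and it need no longer be one of the classifiers we set out to learn.

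We close the gap, and find that there are exactly three kinds of oracle. An oracle of PA degree, which can complete partial classifiers to total ones, gives essentially the same bound as the halting oracle. A high oracle, which can eventually outgrow every computable running time, also gives a bound. Unless it has PA degree, however, no bound can be computed from a program for the target, even with the oracle's help. Every other oracle gives no bound at all. The main step is to construct a hard target that is computable although the learner it defeats is not.

In the third case we also strengthen the conclusion. The probability of exceeding a given bound rises from nearly $1-2(\delta+(1-\delta)\eps)$ to nearly $1-\delta$, which is optimal. The learner may toss coins, see unlimited unlabeled data, ask for the label of any point, and sometimes fail to halt. A learner that uses only random examples needs $\Omega(d/\eps)$ of them on some distribution with at most $d$ points, which matches the cost of memorization. Finally, the distribution need not change with $\eps$, so even a bound with a distribution-dependent constant factor is impossible. For each learner, one target witnesses all of these statements.

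\section{Relation to Previous Work}

Sample sizes that depend on the target, and learners that decide when to stop, go back to Linial, Mansour and Rivest~\cite{LMR} and Benedek and Itai~\cite{BI}. Ryabko~\cite{Rya} showed that a computable predictor has no sample bound that is computable from the length of the target, even when the examples are chosen actively. Soloveichik~\cite{Sol} ruled out uncomputable bounds as well, for learners that choose their own sample size. His is the closest result to ours and, to our knowledge, was the strongest for the class of all computable classifiers.

Agarwal et al.~\cite{Aga} began a systematic study of computable PAC learning and gave a computable no-free-lunch theorem. Sterkenburg~\cite{Ste} showed that a computable learner yields a computable witness of finite VC-dimension, and Delle Rose et al.~\cite{DKRS} proved the converse. Kattermann and Krapp~\cite{KK} showed that every effectively enumerable class of total classifiers is computably learnable with target-dependent sample size. These results do not say which oracles suffice for all computable classifiers. Our Lemma~\ref{lem:find} is an effective no-free-lunch theorem in the tradition of~\cite{Sol,Aga,Ste}, and uses the standard counting argument for binary queries (see~\cite{KMT}). Cutting off a hypothesis at the largest sample point, as in Lemma~\ref{lem:cut}, is a device used in~\cite{DKRS}.

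Bousquet et al.~\cite{BHMHY} characterized the classes that force arbitrarily slow learning rates under a fixed distribution. There the labels need only be approximable by the class, and the obstacle is statistical. Our target belongs to a countable class, and the slow rates have a purely computational cause.

For identification in the limit, Adleman and Blum~\cite{AB} showed that the oracles that learn all computable functions are the high ones. The condition ``high or PA'' comes from Jockusch~\cite{Joc72}, who showed that exactly these oracles can list a family of total classifiers containing all the computable ones. Our positive result combines his lists with the learner of~\cite{LMR}. The converse needs a separate argument, since a statistical learner is only approximately correct and its hypotheses need not be total. In Lemma~\ref{lem:plant}(a) we borrow the idea of clocking a universal function with an undominated computable time bound, as in the proof by Kjos-Hanssen, Merkle and Stephan~\cite{KMS} that eventually different functions have high or diagonally noncomputable degree. Part (b) ends by bounding halting times, as does an argument of Greenberg, Miller and Nies~\cite[Proposition~2.8]{GMN} about martingales.

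\section{Definitions}

The \emph{sample space} is $X=\{0,1\}^*$, which we identify with $\N$ in length-lexicographic order. The \emph{concept space} $C$ consists of the total recursive functions $X\to\{0,1\}$. We fix standard numberings $\varphi_0,\varphi_1,\dots$ of the partial recursive functions and $h_1,h_2,\dots$ of the $\{0,1\}$-valued ones. A \emph{hypothesis} is any function $h:X\to\{0,1,\bot\}$. Its error for a target $c$ and a distribution $D$ is $\err(h)=\Pr_{x\sim D}[h(x)\neq c(x)]$. A \emph{table} is a hypothesis given by an explicit finite list of points labeled $1$, with all other points labeled $0$. The parameters $\delta\in(0,1)$ and $\eps\in(0,1/2)$ are always rational.

\begin{definition}
Let $Z\subseteq\N$. A \emph{$Z$-learner} is a Turing machine with oracle $Z$ and inputs $\delta,\eps$ that satisfies the following.
\begin{itemize}
\item At any time it may toss a fair coin, draw an independent unlabeled point from $D$, or write down any point $x$ and request the label $c(x)$. If it halts, its output names a hypothesis under some fixed interpretation, which need not be computable.
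\item For all $c\in C$, $D$, $\delta$ and $\eps$, with probability at least $1-\delta$ it halts with a hypothesis of error less than $\eps$.
\end{itemize}
We write $N$ for the number of points drawn and $L$ for the number of distinct points whose labels are requested. Either may be infinite.
\end{definition}

A learner is \emph{passive} if it requests the labels of exactly the points it draws, in which case $L\le N$. It is \emph{standard} if it is passive and deterministic, outputs tables, and halts for every $c\in C$ and every sequence of points. Every learning algorithm in the sense of~\cite{Sol} is a passive learner, and every standard learner is a learning algorithm in that sense, with the same oracle. We prove upper bounds with standard learners and lower bounds against all learners, so our classification holds in the original model too.

For fixed $\delta,\eps$, we call $b\in\N$ a \emph{$\rho$-bound} for a learner at $c$ if, with target $c$, we have $\Pr[L>b]\le\rho$ under every distribution.

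An oracle $Z$ is \emph{high} if it computes a function $T$ such that every total recursive $f$ satisfies $f(x)\le T(x)$ for all but finitely many $x$. By Martin's theorem~\cite{Mar} this is equivalent to $Z'\ge_T\emptyset''$. An oracle is \emph{PA} if every $\{0,1\}$-valued partial recursive function has a total $\{0,1\}$-valued $Z$-recursive extension. Any oracle that computes the halting set $K=\{n:\varphi_n(n)\text{ halts}\}$ is PA. Our proofs use one nontrivial fact from recursion theory.

\begin{fact}[see Jockusch~\cite{Joc89}]\label{fact:dnc}
If $Z$ computes a bounded function $g:\N\to\N$ such that $g(j)\neq\varphi_j(j)$ whenever $\varphi_j(j)$ halts, then $Z$ is PA.
\end{fact}

The distributions on $X$ form a complete metric space under total variation distance. The \emph{simple} distributions, those with finite support and rational probabilities, are dense in it. A set of distributions is \emph{comeager} if it contains a countable intersection of dense open sets. By Baire's theorem a comeager set is dense, and in particular nonempty.

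\section{Results}

The classification is as follows.

\begin{theorem}\label{thm:class}
Fix an oracle $Z$, parameters $\delta,\eps$, and $0\le\rho<1-\delta$.
\begin{itemize}
\item[(i)] Some $Z$-learner has a $\rho$-bound at every $c\in C$ if and only if $Z$ is high or PA.
\item[(ii)] There are a $Z$-learner and a partial $Z$-recursive function $B$, such that $B(i)$ is defined and is a $\rho$-bound at $h_i$ whenever $h_i$ is total, if and only if $Z$ is PA.
\end{itemize}
\end{theorem}

Both ``if'' directions follow from Theorem~\ref{thm:upper}. The ``only if'' directions follow from Theorems~\ref{thm:lower} and~\ref{thm:middle}. We begin with the positive result.

\begin{theorem}\label{thm:upper}
If $Z$ is high or PA, then there are a standard $Z$-learner and a function $\kappa:C\to\{1,2,\dots\}$ such that every run with target $c$ satisfies
\[
N\le\left\lceil\frac{\ln\big(\kappa(c)(\kappa(c)+1)\big)+\ln(1/\delta)}{\eps}\right\rceil .
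\]
If $Z$ is PA, we may take $\kappa(c)$ to be the least $i$ with $h_i=c$.
\end{theorem}

The learner will test classifiers that need the oracle, but it must output one that does not. The next lemma shows that this costs no extra samples. For $g:X\to\{0,1\}$, let $g^{[a]}$ be the table that agrees with $g$ on the points $x\le a$ and is $0$ elsewhere.

\begin{lemma}\label{lem:cut}
Fix $g,c:X\to\{0,1\}$, $n\ge1$ and $\theta\in(0,1]$. Draw $x_1,\dots,x_n$ independently from $D$ and let $a$ be their maximum. The probability that $g$ agrees with $c$ on all of these points while $\err(g^{[a]})\ge\theta$ is at most $(1-\theta)^n$.
\end{lemma}
\begin{proof}
For $v\in\N$ let $V_v=\{x: g(x)\neq c(x)\text{ or }x>v\}$. These sets decrease with $v$, and $V_v$ contains every error of $g^{[v]}$. If none has mass at least $\theta$, the event is empty. Otherwise let $V$ be the intersection of those that do, so that $D(V)\ge\theta$ by continuity of measure. When the event occurs, $V\subseteq V_a$ and no sample lies in $V_a$. Thus all $n$ samples miss the fixed set $V$.
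\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
As in~\cite{Joc72}, we first obtain a uniformly $Z$-recursive list $g_1,g_2,\dots$ of total classifiers that includes all of $C$. If $Z$ is PA, extend $(i,x)\mapsto h_i(x)$ to a total function $(i,x)\mapsto g_i(x)$. Then $g_i=h_i$ whenever $h_i$ is total. If $Z$ is high, with dominating function $T$, list for each pair $(i,s)$ the classifier that returns $h_i(x)$ if this halts within $T(x)+s$ steps, and $0$ otherwise. A total $h_i$ has a total recursive running time, so it is reproduced exactly for large $s$. In either case choose $\kappa(c)$ with $g_{\kappa(c)}=c$.

Let $m(i)$ be the least $n$ with $(1-\eps)^n\le\delta/(i(i+1))$. For $i=1,2,\dots$ the learner extends its sample to $m(i)$ points and checks whether $g_i$ labels all of them correctly. At the first success it outputs $g_i^{[a]}$, where $a$ is the largest point drawn. It stops by round $\kappa(c)$, which gives the bound on $N$. By Lemma~\ref{lem:cut}, its error is at least $\eps$ with probability at most $\sum_i\delta/(i(i+1))=\delta$.
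\end{proof}

We now come to the main result. Put $\gamma=\min(1/4,\,1/2-\eps)$.

\begin{theorem}\label{thm:lower}
Suppose $Z$ is neither high nor PA. For every $Z$-learner $A$ there is a single target $c\in C$ with all of the following properties.
\begin{itemize}
\item[(a)] For all $\delta,\eps$ and every integer $b\ge1$, there is a distribution on at most $\lceil b/\gamma^2\rceil+1$ points under which
\[ \Pr[L>b]>1-\delta-2^{-b}. \]
\item[(b)] If $A$ is passive, then for all $\delta$, all $\eps\le1/4$ and every integer $b\ge1$, there is a distribution on at most $16b+1$ points under which
\[ \Pr[N>b/(24\eps)]>1-\delta-2^{1-b}. \]
\item[(c)] For every $\N$-valued function $M(\delta,\eps)$, computable or not, there is a comeager set of distributions under each of which, for every $\delta$,
\[ \limsup_{\eps\to0}\ \Pr[L>M(\delta,\eps)]\ge1-\delta. \]
\end{itemize}
\end{theorem}

The proof has two halves. First we show that, on any large enough finite set, the oracle can find a labeling that forces $A$ to request many labels. A computable target cannot ask the oracle what this labeling is. Instead it makes infinitely many guesses on disjoint sets, taking the guesses from the outputs of all programs. An oracle that is not PA cannot avoid every guess. If the oracle is also not high, a computable time limit lets enough of the correct guesses finish.

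A \emph{task} is a tuple $r=(\delta,\eps,b,Q)$, where $b\ge1$ is an integer and $Q$ is a simple distribution. We identify tasks with natural numbers by an effective enumeration. Put $d_r=\lceil b/\gamma^2\rceil$ and $p=\min(1,4\eps)$, and note that $\eps/p=1/2-\gamma$. For a set $F\subseteq X$ of $d_r$ points, let $U_F$ be the uniform distribution on $F$ and let
\[ D_{r,F}=(1-p)\,Q+p\,U_F . \]
This distribution is simple and lies within distance $4\eps$ of $Q$.

\begin{lemma}\label{lem:count}
Fix a task $r=(\delta,\eps,b,Q)$ and a set $F$ of $d_r$ points. Let $G$ be a random list of at most $2^b$ hypotheses. There is a labeling $\sigma$ of $F$ such that, for every target $c:X\to\{0,1\}$ extending $\sigma$, the probability that some member of $G$ has error less than $\eps$ under $D_{r,F}$ is at most $3^{-b}$.
\end{lemma}
\begin{proof}
Call $h$ \emph{close} to $\sigma$ if they differ on fewer than $(1/2-\gamma)d_r$ points of $F$. If $c$ extends $\sigma$, a hypothesis that is not close to $\sigma$ has error at least $p(1/2-\gamma)=\eps$. Choose $\sigma$ uniformly and independently of $G$. A fixed $h$ differs from $\sigma$ at each point independently with probability at least $1/2$. By Hoeffding's inequality it is close to $\sigma$ with probability at most $e^{-2\gamma^2d_r}\le e^{-2b}$. Hence some member of $G$ is close to $\sigma$ with probability at most $2^be^{-2b}\le3^{-b}$. By averaging, the same bound holds for some fixed $\sigma$.
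\end{proof}

Since $A$ may request labels outside $F$, we need a labeling that is hard however the target behaves elsewhere. We must also find it without assuming that $A$ halts.

\begin{lemma}\label{lem:find}
Let $Z$ be any oracle and $A$ a $Z$-learner. Given a task $r=(\delta,\eps,b,Q)$ and a set $F$ of $d_r$ points, $Z$ can compute a labeling $w(r,F)$ of $F$ with the following property. For every target extending $w(r,F)$, the run of $A$ on $\delta,\eps$ under $D_{r,F}$ satisfies $\Pr[L>b]>1-\delta-2^{-b}$.
\end{lemma}
\begin{proof}
For any $c:X\to\{0,1\}$, computable or not, let $P(c)=\Pr[L>b]$ with target $c$. Let $\omega$ consist of the infinite sequences of coin tosses and unlabeled points supplied to $A$. Its law does not depend on $c$. Once $\omega$ is fixed, the run is determined by the answers to requests for labels not previously seen. Following the first $b$ such answers gives a binary decision tree of depth at most $b$. Every halting run with $L\le b$ ends at a leaf, so the outputs of these runs form a list $G(\omega)$ of at most $2^b$ hypotheses.

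Apply Lemma~\ref{lem:count} to this list to obtain $\sigma$. If $c\in C$ extends $\sigma$, then $A$ succeeds with probability at least $1-\delta$, but succeeds with $L\le b$ with probability at most $3^{-b}$. Therefore
\begin{equation}\label{eq:P}
P(c)\ge1-\delta-3^{-b}.
\end{equation}
Now let $c$ be an arbitrary extension of $\sigma$. For fixed $\omega$, whether $L>b$ depends only on the labels of the finitely many points in the decision tree. By bounded convergence, $P(c^{[a]})\to P(c)$ as $a\to\infty$. For $a\ge\max F$ the table $c^{[a]}$ belongs to $C$ and extends $\sigma$. So \eqref{eq:P} holds for $c$ as well.

Let $P_s(c)$ be the probability that $A$ requests the labels of more than $b$ distinct points in its first $s$ steps. Then $P_s(c)$ increases to $P(c)$. In $s$ steps the machine uses at most $s$ coins and $s$ points, and can write down only strings of length at most $s$. Thus $P_s(c)$ depends only on the values of $c$ on those strings. Since $D_{r,F}$ is simple, $P_s(c)$ is a rational number that $Z$ can compute from those values.

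The sets $\{c:P_s(c)>1-\delta-2^{-b}\}$ are open in $\{0,1\}^X$ and increase with $s$. By \eqref{eq:P} they cover the compact set of extensions of $\sigma$, so one of them covers it alone. Search for a labeling $\sigma'$ of $F$ and a number $s$ such that $P_s(c)>1-\delta-2^{-b}$ for all $c$ extending $\sigma'$. Each candidate takes a finite computation with oracle $Z$ to check, and we have shown that some candidate passes. Let $w(r,F)$ be the first $\sigma'$ found.
\end{proof}

The next lemma takes the place of simulating the learner. Let $w$ be any map that assigns a labeling of $F$ to each task $r$ and each set $F$ of $d_r$ points. We say that $c$ \emph{meets} $r$ if $c$ extends $w(r,F)$ for at least one such $F$.

\begin{lemma}\label{lem:plant}
Suppose $Z$ is not PA and $w$ is $Z$-recursive.
\begin{itemize}
\item[(a)] If $Z$ is not high, then some $c\in C$ meets every task.
\item[(b)] Let $\tau$ be a partial $Z$-recursive function such that $\tau(i)$ is defined whenever $h_i$ is total. Then, whether or not $Z$ is high, there is an $i$ such that $h_i$ is total and meets the task $\tau(i)$.
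\end{itemize}
\end{lemma}
\begin{proof}
Enumerate the triples $(k,r,j)\in\N^3$ effectively, and in that order cut $X$ into consecutive intervals $F_{k,r,j}$ of $d_r$ points each. Identify the labelings of $F_{k,r,j}$ with the numbers below $2^{d_r}$.

For fixed $k$ and $r$, the function $j\mapsto w(r,F_{k,r,j})$ is $Z$-recursive and bounded. By Fact~\ref{fact:dnc} there is a $j$ such that $\varphi_j(j)$ halts with value $w(r,F_{k,r,j})$. Find such a $j$ by a dovetailed search using $Z$, and let $t(k,r)$ be the running time of $\varphi_j(j)$. The search is uniform in $k$ and $r$, so $t$ is a total $Z$-recursive function.

For a partial recursive $f$, let $c_f$ be the following program, which uses no oracle. On input $x$, find the interval $F_{k,r,j}$ containing $x$, compute $f(k)$, and run $\varphi_j(j)$ for $f(k)$ steps. If it halts with a value below $2^{d_r}$, read this value as a labeling of the interval and return the label of $x$. Otherwise return $0$. If $f$ is total then $c_f\in C$, and by the choice of $t$,
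\begin{equation}\label{eq:meet}
f(k)\ge t(k,r)\text{ for some }k\quad\Longrightarrow\quad c_f\text{ meets }r .
\end{equation}

(a) The function $T(k)=\max_{r\le k}t(k,r)$ is $Z$-recursive. Since $Z$ is not high, some total recursive $f$ has $f(k)>T(k)$ for infinitely many $k$. Given $r$, choose such a $k$ with $k\ge r$. Then \eqref{eq:meet} shows that $c_f$ meets $r$.

(b) Suppose there is no such $i$. We show that $Z$ computes $K$, which is impossible because $Z$ is not PA. Let $\tm(u)$ be the running time of $\varphi_u(u)$, which is infinite for $u\notin K$. Define partial recursive functions
\[
f_{u,n}(k)=
\begin{cases}
0 & \text{if }k<\tm(u),\\
\tm(n) & \text{if }k\ge\tm(u)\text{ and }n\in K,\\
\text{undefined} & \text{otherwise.}
\end{cases}
\]
From $u$ and $n$ we can compute an index $i(u,n)$ with $h_{i(u,n)}=c_{f_{u,n}}$. If $u\notin K$ or $n\in K$, then $f_{u,n}$ and $h_{i(u,n)}$ are total.

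Given $n$, consider the set of $u$ for which $\tau(i(u,n))$ is defined. It is recursively enumerable in $Z$, uniformly in $n$, and it contains the complement of $K$. It cannot equal that complement, since $Z$ would then compute $K$. So a search using $Z$ finds some $u\in K$ for which $r=\tau(i(u,n))$ is defined. Put $k=\tm(u)$. If $n\in K$, then $h_{i(u,n)}$ is total and by assumption does not meet $r$. By \eqref{eq:meet},
\[ \tm(n)=f_{u,n}(k)<t(k,r). \]
Hence $Z$ decides whether $n\in K$ by running $\varphi_n(n)$ for $t(k,r)$ steps.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $w$ from Lemma~\ref{lem:find} and then $c$ from Lemma~\ref{lem:plant}(a). For every task $r=(\delta,\eps,b,Q)$ there is now a set $F$ of $d_r$ points such that, with target $c$,
\begin{equation}\label{eq:hard}
\Pr[L>b]>1-\delta-2^{-b}\quad\text{under }D_{r,F}.
\end{equation}
Taking $Q$ to be a point mass proves (a).

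For (b) use the same distribution. Here $d_r=16b$ and $p=4\eps$. Generate each point by first choosing between $Q$ and $U_F$. Let $m=\lfloor b/(24\eps)\rfloor$, and let $Y$ count the choices of $U_F$ among the first $m$ points. A passive run with $N\le m$ has $L\le Y+1$. Since $mp\le b/6$,
\[
\Pr[L>b\text{ and }N\le m]\le\Pr[Y\ge b]\le\binom{m}{b}p^b\le\Big(\frac{emp}{b}\Big)^b\le2^{-b}.
\]
Subtracting this from \eqref{eq:hard} proves (b).

For (c), given $\delta$ and an integer $k\ge1$, let $O_{\delta,k}$ be the set of distributions under which
\[ \Pr[L>M(\delta,\eps)]>1-\delta-1/k\quad\text{for some }\eps<1/k. \]
The probability that the number of distinct points queried exceeds $M(\delta,\eps)$ within $s$ steps involves at most $s$ draws, so it is an $s$-Lipschitz function of $D$. The displayed probability is the supremum of these functions over $s$. Hence $O_{\delta,k}$ is open.

To see that it is dense, take any simple $Q$ and any $\eps<1/k$. Choose $b\ge\max(M(\delta,\eps),k)$. Then \eqref{eq:hard} gives a member of $O_{\delta,k}$ within distance $4\eps$ of $Q$, and $\eps$ can be arbitrarily small. Every distribution in the countable intersection $\bigcap_{\delta,k}O_{\delta,k}$ has the required property.
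\end{proof}

The function $M$ in (c) is chosen after $c$ and may depend on it. Applying (c) to $\lceil1/\eps\rceil M(\delta,\eps)$ shows that the bound $M$ cannot be rescued by any factor that depends on $c$, $D$ and $\delta$.

The second part of Lemma~\ref{lem:plant} completes the proof of Theorem~\ref{thm:class}.

\begin{theorem}\label{thm:middle}
Suppose $Z$ is not PA. Fix a $Z$-learner, parameters $\delta,\eps$, and $\rho<1-\delta$. Let $B$ be a partial $Z$-recursive function such that $B(i)$ is defined whenever $h_i$ is total. Then there are a total $h_i$ and a distribution under which, with target $h_i$, we have $\Pr[L>B(i)]>\rho$.
\end{theorem}
\begin{proof}
Fix a point mass $Q$ and an integer $b_0\ge1$ with $1-\delta-2^{-b_0}\ge\rho$. Let $\tau(i)$ be the task $(\delta,\eps,\max(B(i),b_0),Q)$, and take $w$ from Lemma~\ref{lem:find}. By Lemma~\ref{lem:plant}(b), some total $h_i$ extends $w(\tau(i),F)$ for some $F$. The distribution $D_{\tau(i),F}$ is as required.
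\end{proof}

All three kinds of oracle occur, by standard facts for which we refer to~\cite{DH}. There are low PA oracles~\cite{JS}, so the halting oracle is strictly stronger than necessary. Among recursively enumerable oracles, the PA ones are exactly the Turing complete ones, and there are high ones that are not complete. Finally, almost every oracle under the fair coin measure is neither high nor PA.

Next we show that the order $d/\eps$ and the threshold $1-\delta$ in Theorem~\ref{thm:lower} cannot be improved, even for deterministic learners with no oracle.

\begin{proposition}\label{prop:tight}
There are deterministic passive $\emptyset$-learners, halting with probability one, with the following guarantees.
\begin{itemize}
\item[(a)] One learner has $N\le\lceil2(d\ln2+\ln(1/\delta))/\eps\rceil$ whenever $D$ is supported on at most $d$ points. It is not told $d$.
\item[(b)] For each rational $\eta\in(0,1)$, there are a learner and a function $n(\delta,\eps)$ with $\Pr[N>n(\delta,\eps)]\le1-(1-\eta)\delta$ for all $c$ and $D$.
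\end{itemize}
\end{proposition}
\begin{proof}
(a) Let $L_n$ be the number of distinct points in the first $n$ draws, and let $\mu_n$ be the mass of the points not yet seen. Stop at the first $n$ with $2^{L_n}(1-\eps/2)^n\le\delta$ and output the table of the labels seen, whose error is at most $\mu_n$. The bound on $N$ follows from $L_n\le d$. For any $D$ we have $\mathbb{E}\mu_n=\sum_xD(x)(1-D(x))^n\to0$. Thus $\mathbb{E}L_n/n=\frac1n\sum_{j<n}\mathbb{E}\mu_j\to0$, and by Markov's inequality the learner halts with probability one.

Given the first $n$ draws, the expectation of $2^{-L_{n+1}}$ is $2^{-L_n}(1-\mu_n/2)$. Since $\mu_n$ is nonincreasing,
\[ W_n=2^{-L_n}(1-\eps/2)^{-n}\,\mathbf{1}[\mu_n\ge\eps] \]
is a nonnegative supermartingale with $W_0=1$. Stopping with $\mu_n\ge\eps$ requires $W_n\ge1/\delta$. By the maximal inequality this happens with probability at most $\delta$.

(b) The learner spends most of its allowed failure probability on giving up early. It extracts the randomness for this from the order of the labels, as in Elias~\cite{Eli}. Choose $n$ so that $1/n$ and $2(1-\eps)^n$ are both at most $\eta\delta/3$, and draw $n$ points. If all labels agree, output that constant classifier. Otherwise, given that $a$ of the labels are $1$, the label string is uniform among $\binom na\ge n$ possibilities. If it is among the lexicographically first $\lfloor(1-2\eta/3)\delta\binom na\rfloor$ of them, output the constant $0$. If not, run the learner of (a) on fresh points with parameters $\eta\delta/3$ and $\eps$.

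The three branches contribute at most $\eta\delta/3$, $(1-2\eta/3)\delta$ and $\eta\delta/3$ to the failure probability, for a total of $\delta$. Given any value of $a$, the learner stops after $n$ points with probability at least $(1-2\eta/3)\delta-1/n\ge(1-\eta)\delta$.
\end{proof}

The same oracles mark the boundary when the sample size is chosen externally, as it is in~\cite{Rya,Aga,KK}. A \emph{$Z$-predictor} is a total $Z$-recursive function that maps a finite labeled sample $S$ and a point $x$ to a label $A(S,x)\in\{0,1\}$. Let $\mathcal{E}_n(c,D)$ be the expected error of $A(S,\cdot)$ when $S$ consists of $n\ge1$ independent points from $D$ labeled by $c$.

\begin{theorem}\label{thm:fixed}
If $Z$ is high or PA, then some $Z$-predictor satisfies $\mathcal{E}_n(c,D)\le(1+\ln\kappa(c))/n$ for all $c\in C$, $D$ and $n$, with $\kappa$ as in Theorem~\ref{thm:upper}. Otherwise every $Z$-predictor has a target $c\in C$ with the following two properties. For all $n$ and $\eps$, there is a distribution under which the error after $n$ samples is at least $\eps$ with probability at least $1-3^{-n}$. For every function $R(n)\to0$, a comeager set of distributions $D$ satisfies $\mathcal{E}_n(c,D)>R(n)$ for infinitely many $n$.
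\end{theorem}
\begin{proof}
In the first case, use the list from the proof of Theorem~\ref{thm:upper}. Predict with $g_i^{[a]}$, where $i$ is least such that $g_i$ agrees with $S$ and $a$ is the largest point of $S$. Such an $i$ exists unless $S$ gives some point two labels. On those samples, and on the empty one, predict $0$. With target $c$ we have $i\le\kappa(c)$, so Lemma~\ref{lem:cut} gives $\Pr[\err\ge\theta]\le\min(1,\kappa(c)e^{-\theta n})$. Integrating over $\theta$ gives the bound.

In the second case, take a task $r=(\delta,\eps,n,Q)$ and a set $F$ of $d_r$ points. Draw $n$ points from $D_{r,F}$, and let $G$ list the hypotheses $A(S,\cdot)$ for the $2^n$ label sequences. Lemma~\ref{lem:count} gives a labeling of $F$ such that, for every target extending it, the error is at least $\eps$ with probability at least $1-3^{-n}$. This property involves only labels on the finite support of $D_{r,F}$, and $A$ is total, so $Z$ can decide it. Let $w(r,F)$ be the first labeling with the property, and take $c$ from Lemma~\ref{lem:plant}(a). This proves the first claim.

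It also shows that for all $n$, $\eps$ and simple $Q$, some $D$ within distance $4\eps$ of $Q$ has $\mathcal{E}_n(c,D)\ge2\eps/3$. For fixed $\eps$ this exceeds $R(n)$ once $n$ is large. Thus for each $k$ the set of $D$ with $\mathcal{E}_n(c,D)>R(n)$ for some $n\ge k$ is dense. It is open because $\mathcal{E}_n(c,\cdot)$ is $(n+1)$-Lipschitz. Intersecting over $k$ proves the second claim.
\end{proof}

\section{Conclusion}

We have found the exact computational strength needed to learn all computable classifiers with a distribution-independent number of samples. A bound requires an oracle that is high or PA, and a bound that can be read off from a program for the target requires one that is PA. These conditions are also sufficient. The classification is unchanged by randomization, membership queries or the choice of hypothesis space.

There is no intermediate dependence on the accuracy. For each oracle and fixed $\delta$, either some learner uses $O(1/\eps)$ samples with a constant depending only on the target, or every learner has a target on which a fixed distribution defeats any prescribed function of $\eps$.

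Our construction bounds the number of points in a hard distribution, but for uncomputable oracles it gives no computable bound on their lengths. It would be interesting to know which oracles permit a sample size polynomial in $n$ for distributions on $\{0,1\}^n$. One may also ask whether the classification has an analogue in which both the learner and the target have limited running time.

\end{document}
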